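# A short proof of the graph-theoretic Sauer–Shelah lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove the graph-theoretic Sauer–Shelah lemma of Cesa-Bianchi and Haussler, with a smaller bound, by one short induction that ends in Pascal's rule. As an application, we improve the dependence on the dimension in their packing bounds for function classes of finite scale-sensitive dimension with values in a totally bounded metric space.

*Keywords:* Sauer–Shelah lemma; Projected cube; Packing number

## 1. Definitions and statement of the main result

Throughout, $G=\langle V,E\rangle$ is an undirected graph with no loops and finitely many edges. Its power $G^n$ has vertex set $V^n$, and $f,g\in V^n$ are adjacent when $\{f_i,g_i\}\in E$ for some coordinate $i$. A *clique* is a set of pairwise adjacent vertices.

A *projected cube* (*P-cube*) of $F\subseteq V^n$ consists of a set $A\subseteq\{1,\dots,n\}$ and an edge $\{v_i,w_i\}\in E$ for each $i\in A$, such that every point of $\prod_{i\in A}\{v_i,w_i\}$ is the restriction to $A$ of a member of $F$. It has *dimension* $j$, and is called a *$j$-P-cube*, if $|A|=j$. We allow $A=\emptyset$, so a nonempty set has exactly one 0-P-cube.

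Let $h(G,n,d)$ be the largest size of a clique in $G^n$ that has no $(d+1)$-P-cube. We write $\binom{m}{\le r}=\sum_{j=0}^{r}\binom mj$ and take $0^0=1$.

**Theorem 1.1.** *Let $G$ have $k$ edges and let $n>d\ge0$. Put $y=\sum_{i=0}^{d}\binom ni k^i$ and $r=\lfloor\log_2y\rfloor$. Then*

$$h(G,n,d)\;\le\;\binom{nk}{\le r}\;\le\;(nk+1)^r\;<\;2(2nk)^{\lceil\log_2y\rceil}.\tag{1}$$

The inequality between the two ends of (1) is the main theorem of Cesa-Bianchi and Haussler [5, Theorem 1.1]. The proof is in Section 3 and needs only the definitions above.

## 2. Related results and a corollary

When $G$ is the complete graph on two vertices, $h(G,n,d)=\binom n{\le d}$ by the Sauer–Shelah lemma [14, 15] (see also [16]). Haussler and Long [9] gave polynomial bounds for all complete graphs. For arbitrary graphs we know of two earlier arguments. Both use the cube-counting inequality that appears below as (2). That inequality is familiar from Pajor's form of the Sauer–Shelah lemma [12], and we use it too. The simplification lies in how the theorem is drawn from it.

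The first argument is that of [5], adapted from Alon, Ben-David, Cesa-Bianchi and Haussler [2]. It needs a coordinate and an edge whose two ends are *both* taken by many members of the clique. These are found by pairing off the members and applying the pigeonhole principle twice. The resulting recurrence for an auxiliary extremal function is then iterated, in two cases according to whether the coordinates run out.

The second, and the closest to ours, is the proof of the disambiguation theorem of Alon, Hanneke, Holzman and Moran [3, Theorem 12]. It was extended to larger alphabets in [8] and applied to covering numbers in [1]. An algorithm completes each partial binary function, one coordinate at a time, by a vote weighted by numbers of shattered sets. One shows that each wrong vote halves the weight, and that the completion can be recovered from the positions of the wrong votes. To apply this here, one encodes vectors as partial binary functions on $\{1,\dots,n\}\times E$, identifies shattered sets with P-cubes, and checks that members of a clique receive distinct completions. This route also gives the first bound in (1), so we do not claim that bound to be beyond the method of [3].

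The proof below takes *any* two members of the clique and any coordinate at which they are adjacent. It splits off the side with fewer P-cubes, however small that side may be, and applies induction to this side and to everything else. It needs neither the balanced split and case analysis of the first argument, nor the encoding, algorithm and recovery step of the second.

This kind of splitting has precedents. Fox [7] splits along one biclique to obtain recursive bounds for the Alon–Saks–Seymour problem, and a Pascal recurrence like ours occurs in the sequential Sauer–Shelah lemma of Rakhlin, Sridharan and Tewari [13].

For the applications we record a form of (1) in which $n$ enters only through $n/d$.

**Corollary 2.1.** *If $G$ has $k\ge1$ edges and $n>d\ge1$, then*

$$\log_2h(G,n,d)\le d\log_2^2(\mathrm enk/d).$$

**Proof.** Put $q=nk/d>1$ and $L=\log_2(\mathrm eq)>1$. For every integer $t\ge0$,

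$$\binom{nk}{\le t}\le q^t(1+1/q)^{nk}\le q^t\mathrm e^d.$$

Taking $t=d$ gives $y\le\binom{nk}{\le d}\le(\mathrm eq)^d$, so $r\le dL$. Taking $t=r$ and using (1) gives $h(G,n,d)\le q^{dL}\mathrm e^d\le(\mathrm eq)^{dL}=2^{dL^2}$. □

## 3. Proof of Theorem 1.1

Let $c(F)$ be the number of P-cubes of $F$, of all dimensions including 0. A P-cube of a subset of $F$ is also a P-cube of $F$. We prove the following for all integers $m,s\ge0$, by induction on $m$.

> *If a clique $F$ in $G^n$ has at most $m$ one-dimensional P-cubes and $c(F)<2^{s+1}$, then $|F|\le\binom m{\le s}$.*

This is clear if $|F|\le1$. Otherwise take two members of $F$, and a coordinate $i$ at which their values $v,w$ form an edge. This edge at $i$ is a 1-P-cube of $F$. Hence $m\ge1$, which settles the base case, and $c(F)\ge2$, so $s\ge1$.

Let $F_v=\{f\in F:f_i=v\}$ and $F_w=\{f\in F:f_i=w\}$. Each P-cube of $F_v$ or $F_w$ is a P-cube of $F$ that does not use $i$. Each P-cube common to both gives a further P-cube of $F$, by adding the edge $\{v,w\}$ at $i$. Therefore

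$$c(F_v)+c(F_w)\le c(F),\tag{2}$$

and by symmetry we may assume that $c(F_v)<2^s$.

Neither of the cliques $F_v$ and $F\setminus F_v$ takes both values $v,w$ at $i$, so each has at most $m-1$ one-dimensional P-cubes. By induction,

$$|F|=|F_v|+|F\setminus F_v|\le\binom{m-1}{\le s-1}+\binom{m-1}{\le s}=\binom m{\le s},$$

which proves the statement.

Now let $F$ be a clique with no $(d+1)$-P-cube. Dropping a coordinate from a P-cube leaves a P-cube, so $F$ has none of higher dimension either, and $c(F)\le y<2^{r+1}$. The statement with $m=nk$ and $s=r$ gives the first inequality in (1). The second holds because a set of at most $r$ elements can be listed in $r$ slots, with blanks allowed. The third follows from $nk+1\le2nk$ when $k\ge1$, and reads $1<2$ when $k=0$. □

## 4. Applications

We now carry Corollary 2.1 through the two reductions used in [5]: rounding to a net, and Dudley's random sampling of coordinates [6]. The setting is that of [5].

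A set is *$\varepsilon$-separated* if its distinct points are at distance more than $\varepsilon$. The *packing number* $\mathscr M_\varepsilon$ of a space is the supremum of the sizes of its $\varepsilon$-separated subsets.

Let $\langle Y,\rho\rangle$ be a totally bounded metric space of diameter $R$, and let $\mathscr F$ be a nonempty class of functions from a set $X$ to $Y$. Fix $\gamma>0$ and $\alpha\ge2$. The class *$(\alpha,\gamma)$-shatters* $x_1,\dots,x_j$ if there are $v_i,w_i\in Y$ with $\rho(v_i,w_i)>\alpha\gamma$ such that, for every $z\in\prod_{i=1}^j\{v_i,w_i\}$, some $f\in\mathscr F$ satisfies $\rho(f(x_i),z_i)\le\gamma$ for all $i$. The supremum of such $j$ is $\mathrm{DIM}_{\alpha,\gamma}(\mathscr F)$.

Choose any maximal $\gamma$-separated set $V\subseteq Y$. It is finite, and every point of $Y$ lies within $\gamma$ of it. Let $G$ join two points of $V$ when their distance exceeds $\alpha\gamma$, and let $k$ be the number of edges of $G$. For $\boldsymbol x\in X^n$, give the set $\mathscr F_{|\boldsymbol x}=\{(f(x_1),\dots,f(x_n)):f\in\mathscr F\}$ the metric $\rho_n(a,b)=\max_i\rho(a_i,b_i)$.

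**Theorem 4.1.** *In this setting, suppose that $k\ge1$ and that $\mathrm{DIM}_{\alpha,\gamma}(\mathscr F)\le d$ for an integer $d\ge1$. Then for every $n>d$ and $\boldsymbol x\in X^n$,*

$$\log_2\mathscr M_{(\alpha+2)\gamma}(\mathscr F_{|\boldsymbol x},\rho_n)\le d\log_2^2(\mathrm enk/d).$$

Next let $P$ be a probability distribution on $X$ for which $x\mapsto\rho(f(x),g(x))$ is measurable whenever $f,g\in\mathscr F$. Put $d_{L_1(P)}(f,g)=\int\rho(f(x),g(x))\,dP(x)$.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, every such $P$ satisfies*

$$\log_2\mathscr M_{(\alpha+3)\gamma}(\mathscr F,d_{L_1(P)})\le16\,d\log_2^2(9kR/\gamma).$$

The corresponding bound in [5, Theorem 4.2] has order $d\log^2(kdR/\gamma)$ and is stated at the larger scale $2(\alpha+2)\gamma$. For real-valued classes, bounds linear in $d$ were already known from Bartlett, Kulkarni and Posner [4] and, with a single logarithm, from Mendelson and Vershynin [10].

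**Proof of Theorem 4.1.** Take an $(\alpha+2)\gamma$-separated subset of $\mathscr F_{|\boldsymbol x}$, and move each entry of each vector to a point of $V$ within distance $\gamma$. Any two of the vectors remain more than $\alpha\gamma$ apart in some coordinate, so we obtain a clique of the same size in $G^n$. If this clique had a $(d+1)$-P-cube on a set $A$, then $\mathscr F$ would $(\alpha,\gamma)$-shatter $(x_i)_{i\in A}$, contrary to assumption. Corollary 2.1 therefore applies. □

**Proof of Theorem 4.2.** Put $B=\log_2(9kR/\gamma)$. Since $G$ has an edge, $R>2\gamma$, and so $B>4$. Take a finite nonempty $(\alpha+3)\gamma$-separated subset of $\mathscr F$, and write its size as $2^{du}$ with $u$ real. We must show that $u\le16B^2$, so we may assume $u>256$. In this range $\log_2u\le\sqrt u/2$.

For distinct $f,g$ in the subset, the event $\rho(f(x),g(x))>(\alpha+2)\gamma$ has probability more than $\gamma/R$, since otherwise $d_{L_1(P)}(f,g)\le(\alpha+3)\gamma$. Draw $n=\lceil2Rdu/\gamma\rceil$ independent points from $P$. The probability that, for some pair, none of the points lies in the corresponding event is at most

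$$2^{2du}\,\mathrm e^{-n\gamma/R}\le(2/\mathrm e)^{2du}<1.$$

Thus for some $\boldsymbol x\in X^n$ our functions give $2^{du}$ vectors that are $(\alpha+2)\gamma$-separated under $\rho_n$. As $d<n\le3Rdu/\gamma$, Theorem 4.1 yields

$$\sqrt u\le\log_2(3\mathrm ekRu/\gamma)\le B+\log_2u\le B+\sqrt u/2.$$

Hence $u\le4B^2$. □

## 5. Conclusions

The theorem of Cesa-Bianchi and Haussler follows from a single split of a clique: both parts lose a one-dimensional P-cube, and one part loses at least half of all the P-cubes.

We do not settle the question, raised in [5], of whether $h(G,n,d)$ is polynomial in $n$ for fixed $G$ and $d$. The induction in Section 3 also bounds the chromatic number of the subgraph induced by any $F\subseteq V^n$ with no $(d+1)$-P-cube, because that number is subadditive and is at most 1 when $F$ has no adjacent pair. For chromatic numbers, growth of order $2^{\Omega(\log^2n)}$ occurs already when $k=d=1$, by the reduction in [3] and Pabbaraju's construction [11]. A polynomial bound for cliques would therefore have to use more about them than this induction does.
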